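\documentclass{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{A Koml\'os--Major--Tusn\'ady Approximation for Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Let $Z_1,Z_2,\ldots$ be random vectors in $\R^d$, adapted to a filtration
$\F_0\subseteq\F_1\subseteq\cdots$. They form a \emph{martingale difference
sequence} if $\E[Z_t|\F_{t-1}]=0$ for every $t$. We write $M_t=Z_1+\cdots+Z_t$,
and $|\cdot|$ for the Euclidean norm.

Azuma's inequality gives $M_T$ a Gaussian tail bound when the differences are
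real and bounded. Shamir \cite{Shamir} replaced boundedness by subgaussian
tails: if for some $b>1$, $c>0$ and all $t$ and $a>0$,
\begin{equation}\label{eq:subg}
\max\{\Pr(Z_t>a|\F_{t-1}),\Pr(Z_t<-a|\F_{t-1})\}\leq b\exp(-ca^2),
\end{equation}
then $M_T\leq\sqrt{28bT\log(1/\delta)/c}$ with probability at least $1-\delta$.

Behind such bounds lies a broader question: how closely does a martingale with
light-tailed differences follow a Brownian motion? For sums of i.i.d.\
variables, the answer is a classical theorem \cite{KMT}. Here and below,
Brownian motions are standard, and may be defined on an extension of the
probability space.

\begin{theorem}[Koml\'os, Major and Tusn\'ady]\label{thm:kmt}
Let $Z_1,Z_2,\ldots$ be i.i.d.\ real random variables with mean $0$, variance
$1$, and $\E[e^{\lambda|Z_1|}]<\infty$ for some $\lambda>0$. Then there are a
constant $A$ and a Brownian motion $B$ such that for any $T$ and
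$\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\max_{t\leq T}|M_t-B(t)|\leq A\log(2T/\delta).
\]
\end{theorem}

An almost sure error of $o(\log T)$ is possible only when $Z_1$ is Gaussian
\cite{Bartfai}. \thmref{thm:kmt} was extended to non-identical independent
summands by Sakhanenko \cite{Sakhanenko}, and to independent vectors by Einmahl
\cite{Einmahl} and Zaitsev \cite{Zaitsev}.

For martingales, the standard result is that of Strassen \cite{Strassen} (see
also \cite{HallHeyde}). It compares a real martingale with a Brownian motion
evaluated at the sum of the conditional variances. Even for bounded differences
of conditional variance $1$, its error is $T^{1/4}$ up to logarithms. The proof
uses the Skorokhod embedding, for which this exponent cannot be lowered
\cite{Kiefer}. Optimal rates have since been reached for dependent sequences
that are built from independent pieces, such as functions of i.i.d.\ sequences
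\cite{BLW} and regenerating Markov chains \cite{MerlevedeRio}. A general
martingale has no such structure, since the law of each difference may depend
arbitrarily on the whole past, and we know of no earlier bound for it with an
exponent below $1/4$. We prove that the logarithmic rate holds for martingales,
in every dimension.\footnote{Throughout, $C$ denotes a universal constant whose
value may change from line to line. We have not tried to make it small.}

\begin{theorem}[KMT Approximation for Martingales]\label{thm:main}
Let $Z_1,Z_2,\ldots$ be a martingale difference sequence in $\R^d$. Suppose
there are a constant $\beta>0$ and random variables $\sigma_t\geq0$ such that
for every $t$, almost surely,
\begin{equation}\label{eq:cond}
\E\left[Z_tZ_t^\top\middle|\F_{t-1}\right]=\sigma_t^2I
\qquad\text{and}\qquad
\E\left[e^{|Z_t|/\beta}Z_tZ_t^\top\middle|\F_{t-1}\right]\preceq2\sigma_t^2I .
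\end{equation}
Let $V_t=\sigma_1^2+\cdots+\sigma_t^2$. Then there is a Brownian motion $B$ in
$\R^d$ such that for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|M_t-B(V_t)|\leq
C\beta\left(d\log\left(2+\frac{V_t}{\beta^2}\right)+\log\frac1\delta\right)
\qquad\text{for all }t\geq1 .
\end{equation}
\end{theorem}

When $d=1$, the first condition in \eqref{eq:cond} merely defines $\sigma_t$.
The second is a conditional form of Bernstein's condition. Given the first, it
holds whenever $|Z_t|\leq\beta\log2$, so the theorem covers every martingale
to which Azuma's inequality applies. Moreover, since $e^{y/A}-1\leq(e^y-1)/A$
for $A\geq1$, it holds with $\beta=A\beta_0$ whenever
\begin{equation}\label{eq:suff}
\E\left[|Z_t|^2e^{|Z_t|/\beta_0}\middle|\F_{t-1}\right]\leq A\sigma_t^2 .
\end{equation}
This includes differences with subgaussian or subexponential tails whose
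conditional variances are bounded below. In particular, \thmref{thm:main}
contains \thmref{thm:kmt}, which we do not use, and its logarithmic rate is
optimal. Unlike in Strassen's construction, the $V_t$ need not be stopping times
for $B$.

Truncation extends the result to heavier tails, and to \eqref{eq:subg} with no
assumption on the variances.

\begin{theorem}[Other Tail Conditions]\label{thm:tails}
Let $Z_1,\ldots,Z_T$ be a martingale difference sequence in $\R^d$, and let
$\delta\in(0,1)$. In each of the following cases, there is a Brownian motion $B$
for which the stated bound holds with probability at least $1-\delta$.
\begin{enumerate}
\item If $\E[Z_tZ_t^\top|\F_{t-1}]=I$ and $\E[|Z_t|^p|\F_{t-1}]\leq\kappa$ for
all $t$, where $p>2$, then
\[
\max_{t\leq T}|M_t-B(t)|\leq A(T/\delta)^{1/p},
\]
where $A$ depends only on $p,\kappa,d$.
\item If $d=1$, \eqref{eq:subg} holds, and
$V_t=\sum_{i\leq t}\E[Z_i^2|\F_{i-1}]$, then
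\[
\max_{t\leq T}|M_t-B(V_t)|\leq Cc^{-1/2}\log^{3/2}(2bT/\delta).
\]
\end{enumerate}
\end{theorem}

The rate $T^{1/p}$ is optimal, because the assumptions allow a single difference
of that order with constant probability. Finally, the same coupling has the
right dependence on the dimension, up to logarithms.

\begin{theorem}[High Dimensions]\label{thm:dim}
Let $Z_1,\ldots,Z_T$ be a martingale difference sequence in $\R^d$ with
$\E[Z_tZ_t^\top|\F_{t-1}]=I$ and $|Z_t|\leq\beta$ for all $t$. Then there is a
Brownian motion $B$ such that for any $\delta\in(0,1)$, with probability at
least $1-\delta$,
\[
\max_{t\leq T}|M_t-B(t)|\leq C\beta\sqrt d\,\log(2T)\log(2T/\delta).
\]
\end{theorem}

To our knowledge this is new even for i.i.d.\ vectors, where the logarithmic
bounds of \cite{Zaitsev} carry a much higher power of $d$. For such vectors,
Zhai \cite{Zhai} obtained the order $\beta\sqrt d\log T$ at the single time $T$.
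His example also shows that the factor $\beta\sqrt d$ is necessary. If $Z_t$
equals each of $\pm\beta e_1,\ldots,\pm\beta e_d$ with probability
$1/(2\beta^2)$, and $0$ otherwise, then $M_T\in\beta\mathbb{Z}^d$. For
$T\geq\beta^2$, the distance from $B(T)$ to this lattice is of order
$\beta\sqrt d$ with constant probability.

\subsection*{Proof of \thmref{thm:main}}

We replace the differences by Gaussians one at a time, from last to first. When
the turn of $Z_t$ comes, everything after it is already a Brownian motion, and
we let this Brownian motion absorb the replacement. With unit variances, this
can be done so that the path moves by only about $1/s$ at time $t+s$. The total
movement at any given time is then a harmonic sum.

The first lemma describes one replacement. Let $\mu$ be a distribution on $\R^d$
with mean $0$ and covariance $\sigma^2I$. For $u>0$ and $x\in\R^d$, define
\[
a(u,x)=\frac{\int z\,e^{\ip{x}{z}/u-|z|^2/(2u)}\,d\mu(z)}
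{\int e^{\ip{x}{z}/u-|z|^2/(2u)}\,d\mu(z)},
\qquad
\Delta(u,x)=\frac{\sigma^2x}{\sigma^2+u}-a(u,x).
\]
By Bayes' rule, $a(u,x)$ is the mean of $Z\sim\mu$ given that $Z$ plus
independent $N(0,uI)$ noise equals $x$. The function $\Delta$ vanishes when
$\mu$ is Gaussian.

\begin{lemma}\label{lem:step}
Let $Z\sim\mu$, let $W$ be an independent Brownian motion, and set
$X(u)=Z+W(u)$ and
\[
D(s)=(\sigma^2+s)\int_s^\infty\frac{\Delta(u,X(u))}{u(\sigma^2+u)}\,du .
\]
Then the integral converges absolutely almost surely, and the process
$(X(s)+D(s))_{s>0}$ has the same law as $(W(\sigma^2+s))_{s>0}$.
\end{lemma}
\begin{proof}
Let $Y(r)=rX(1/r)$ and $Y(0)=0$. By time inversion, $Y(r)-rZ$ is a Brownian
motion independent of $Z$. Let $(\mathcal{Y}_r)$ be the filtration of $Y$. The
increments of $X$ after time $1/r$ are independent of $(Z,X(1/r))$, so
\[
\alpha(r):=a(1/r,X(1/r))=\E[Z|\mathcal{Y}_r].
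\]
In particular $\E|\alpha(r)|\leq\E|Z|$, so $\alpha$ is almost surely integrable
on bounded intervals. Put $\Gamma(r)=Y(r)-\int_0^r\alpha(y)dy$. For $r<r'$, both
$Y(r')-Y(r)$ and $\int_r^{r'}\alpha(y)dy$ have conditional mean
$(r'-r)\alpha(r)$ given $\mathcal{Y}_r$. Thus $\Gamma$ is a continuous
martingale with quadratic covariation $rI$, and by L\'evy's theorem it is a
Brownian motion.

The substitution $u=1/y$ shows that the integral defining $D$ converges
absolutely, and that
\[
rD(1/r)=(1+\sigma^2r)\int_0^r
\left(\frac{\sigma^2Y(y)}{(1+\sigma^2y)^2}-\frac{\alpha(y)}{1+\sigma^2y}\right)dy .
\]
On the other hand, integration by parts gives
\[
\int_0^r\frac{d\Gamma(y)}{1+\sigma^2y}
=\frac{Y(r)}{1+\sigma^2r}+\int_0^r
\left(\frac{\sigma^2Y(y)}{(1+\sigma^2y)^2}-\frac{\alpha(y)}{1+\sigma^2y}\right)dy .
\]
Comparing the two identities at $r=1/s$, we find
\[
X(s)+D(s)=(\sigma^2+s)\int_0^{1/s}\frac{d\Gamma(y)}{1+\sigma^2y}.
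\]
This is a continuous centered Gaussian process. Since
$\int_0^{1/s'}(1+\sigma^2y)^{-2}dy=1/(\sigma^2+s')$, its covariance at times
$s\leq s'$ is $(\sigma^2+s)I$, as required.
\end{proof}

Iterating \lemref{lem:step} produces the coupling. Let $\Delta_t$ be the
function $\Delta$ associated with the conditional law of $Z_t$ given $\F_{t-1}$.

\begin{lemma}\label{lem:coupling}
Assume the first condition in \eqref{eq:cond}, and fix $n$. There are Brownian
motions $W_0,\ldots,W_n$, with $W_t$ independent of $\F_t$, such that the paths
$H_t(v)=M_t+W_t(v-V_t)$, defined for $v\geq V_t$, satisfy
\begin{equation}\label{eq:hybrid}
H_{t-1}(v)=H_t(v)+D_t(v-V_t)\qquad\text{for }1\leq t\leq n,\ v>V_t,
\end{equation}
where
\begin{equation}\label{eq:D}
|D_t(s)|\leq\int_s^\infty\left|\Delta_t\big(u,Z_t+W_t(u)\big)\right|\frac{du}{u}.
\end{equation}
\end{lemma}
\begin{proof}
Let $W_n$ be a Brownian motion independent of the whole filtration, and proceed
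backwards. Suppose that $W_t$ has been constructed. As it is independent of
$\F_t$, it is a Brownian motion independent of $Z_t$ conditionally on
$\F_{t-1}$. Apply \lemref{lem:step} conditionally on $\F_{t-1}$, call the
resulting correction $D_t$, and set
\[
W_{t-1}(\sigma_t^2+s)=Z_t+W_t(s)+D_t(s),\qquad s>0 .
\]
Given $\F_{t-1}$, this path is distributed as a Brownian motion restricted to
$(\sigma_t^2,\infty)$. Extend it to time $\sigma_t^2$ by continuity, and fill in
$[0,\sigma_t^2]$ by a Brownian bridge, using fresh randomness. Then $W_{t-1}$ is
a Brownian motion conditionally on $\F_{t-1}$, so it is independent of
$\F_{t-1}$. \eqref{eq:hybrid} restates the definition, and \eqref{eq:D} follows
from $\sigma_t^2+s\leq\sigma_t^2+u$.
\end{proof}

Next, we use the fact that $\mu$ and the Gaussian agree in their first two
moments. Put $\theta=x/u$ and
\[
\rho(z)=e^{\ip{\theta}{z}-|z|^2/(2u)}-1-\ip{\theta}{z}.
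\]
The numerator of $a(u,x)$ equals $\sigma^2\theta+\int z\rho\,d\mu$. The
denominator equals $1+\int\rho\,d\mu$, and by Jensen's inequality it is at least
$e^{-\sigma^2d/(2u)}$. Also,
$|\sigma^2x/(\sigma^2+u)-\sigma^2\theta|\leq\sigma^4|\theta|/u$. Hence for
$u\geq\sigma^2d$,
\begin{equation}\label{eq:rho}
|\Delta(u,x)|\leq2\left|\int z\rho\,d\mu\right|
+2\sigma^2|\theta|\int|\rho|\,d\mu+\frac{\sigma^4|\theta|}{u}.
\end{equation}

\begin{lemma}\label{lem:taylor}
Suppose that $\int e^{|z|}zz^\top d\mu\preceq2\sigma^2I$. Then $\sigma^2d\leq1$,
and for $u\geq1$ and $|x|\leq u/2$,
\[
|\Delta(u,x)|\leq5\sigma^2\left(\frac du+\frac{|x|^2}{u^2}\right).
\]
\end{lemma}
\begin{proof}
Taking traces gives $\int|z|^3d\mu\leq\int|z|^2d\mu=\sigma^2d$. By Jensen's
inequality $(\sigma^2d)^{3/2}\leq\sigma^2d$, which is the first claim. Since
$|\theta|\leq1/2$,
\[
|\rho(z)|\leq\left|e^{\ip{\theta}{z}}-1-\ip{\theta}{z}\right|
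+e^{\ip{\theta}{z}}\frac{|z|^2}{2u}
\leq\frac12\left(\ip{\theta}{z}^2+\frac{|z|^2}{u}\right)e^{|z|/2}.
\]
As $1+|z|\leq2e^{|z|/2}$, the assumption yields
$\int(1+|z|)|\rho|\,d\mu\leq2\sigma^2(|\theta|^2+d/u)$. Substituting into
\eqref{eq:rho} proves the second claim.
\end{proof}

The last ingredient is an inequality of Azuma--Bernstein type, with time
measured by the variance. Suppose that $V_t\to\infty$. Let
$\tau(v)=\max\{t\geq0:V_t\leq v\}$ for $v\geq0$, and $\tau(v)=0$ for $v<0$.
These are stopping times, because $V_{t+1}$ is $\F_t$-measurable. Let
$N(v)=M_{\tau(v)}$. Since $\sigma_t=0$ forces $Z_t=0$, we have $N(V_t)=M_t$ for
all $t$, almost surely. For an interval $Q=[v,v+r]$, define
\[
\omega(Q)=\max_{v'\in Q}|N(v')-N(v)|,\qquad
\xi(Q)=\frac{\min\{\omega(Q),r\}^2}{r}.
\]

\begin{lemma}\label{lem:osc}
Assume \eqref{eq:cond} with $\beta=1$, and $V_t\to\infty$. Let $Q_1,Q_2,\ldots$
be deterministic intervals of length at least $1$ with disjoint interiors, and
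let $w_1,w_2,\ldots\in[0,1]$. Then
\[
\E\exp\left(\frac1{64}\sum_kw_k\xi(Q_k)\right)\leq\exp\left(2d\sum_kw_k\right).
\]
\end{lemma}
\begin{proof}
Consider one interval $Q=[v,v+r]$. For a unit vector $\phi$ and
$\lambda\in[0,1]$, the inequality $e^y\leq1+y+y^2e^{|y|}/2$ and \eqref{eq:cond}
give $\E[e^{\lambda\ip{\phi}{Z_t}}|\F_{t-1}]\leq e^{\lambda^2\sigma_t^2}$. Thus
$\exp(\lambda\ip{\phi}{M_t}-\lambda^2V_t)$ is a supermartingale. By
\lemref{lem:taylor} we have $\sigma_t^2\leq1$, so
$V_{\tau(v+r)}-V_{\tau(v)}\leq r+1\leq2r$. Take a $1/2$-net of the unit sphere
with at most $5^d$ points, so that $|z|\leq2\max_\phi\ip{\phi}{z}$ over the net.
For $0<y\leq r$, the maximal inequality for nonnegative supermartingales with
$\lambda=y/(8r)$ gives
\[
\Pr\left(\omega(Q)\geq y\middle|\F_{\tau(v)}\right)
\leq5^de^{-\lambda y/2+2\lambda^2r}=5^de^{-y^2/(32r)}.
\]
Therefore $\Pr(\xi(Q)\geq y|\F_{\tau(v)})\leq5^de^{-y/32}$ for every $y>0$, and
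integration yields $\E[e^{\xi(Q)/64}|\F_{\tau(v)}]\leq1+5^d\leq e^{2d}$. By
Jensen's inequality, $\E[e^{w\xi(Q)/64}|\F_{\tau(v)}]\leq e^{2dw}$ for
$w\in[0,1]$. Since $\xi(Q)$ is $\F_{\tau(v+r)}$-measurable, successive
conditioning proves the lemma for finitely many intervals. The general case
follows by monotone convergence.
\end{proof}

We can now add up the corrections $D_t$.

\begin{proof}[Proof of \thmref{thm:main}]
By scaling, assume that $\beta=1$, so that $\sigma_t^2\leq1$. Fix $n$, apply
\lemref{lem:coupling}, and let $B=W_0=H_0$. We first prove \eqref{eq:main} for
$t\leq n$.

To avoid boundary effects, replace $Z_{n+1},Z_{n+2},\ldots$ by the increments of
$W_n$ over consecutive intervals of length $\epsilon$, where $\epsilon>0$ is so
small that $N(0,\epsilon I)$ satisfies \eqref{eq:cond}. For $t>n$, let $\F_t$ be
generated by $\F_n$ and $Z_{n+1},\ldots,Z_t$, and let
$W_t(s)=W_n((t-n)\epsilon+s)-W_n((t-n)\epsilon)$. Now $V_t\to\infty$, and the
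conclusions of \lemref{lem:coupling} hold for all $t$, with $D_t=0$ for $t>n$.

Let $K>128$ be a universal constant to be chosen later. Until it is chosen, the
constants $C$ do not depend on it. For integers $m\geq0$, set
\[
\ell_m=8d\log(m+2)+\log(1/\delta),\qquad h_m=K\ell_m,\qquad J_m=\tau(m-h_m).
\]
Note that $\ell_m\geq5d$. The function $m\mapsto m-h_m$ is convex and negative
at $0$, so it increases once it is nonnegative. Hence $J_m$ is nondecreasing in
$m$. We will also use that
\begin{equation}\label{eq:J}
m-h_m-1\leq V_{J_m}\leq m,\qquad\text{and}\qquad
V_{J_m}\leq m-h_m\ \text{ if }J_m\geq1 .
\end{equation}

\medskip\noindent\emph{A good event.}
Fix $m$, and write $\ell=\ell_m$, $h=h_m$ and $w(u)=\min\{1,(m+1)/u\}$. For
$k\geq0$ let $r_k=2^kh$, let $Q_k^+=[m+r_k-h,\,m+r_{k+1}-h]$, and let $Q_k^-$ be
its reflection about $m$. These intervals have length $r_k$ and tile the line.
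Put $\xi_k=\xi(Q_k^+)+\xi(Q_k^-)$, and consider the three events
\begin{equation}\label{eq:good}
\max_{s\leq2h}|W_{J_m}(s)|\leq6\sqrt K\,\ell,\qquad
\xi_k\leq128\cdot2^k\ell\ \text{ for all }k,\qquad
\sum_kw(r_k)\xi_k\leq C\ell .
\end{equation}
Since $\{J_m=t\}\in\F_t$ is independent of $W_t$, the path $W_{J_m}$ is a
Brownian motion. By the net used in \lemref{lem:osc}, the first event fails with
probability at most $5^de^{-36\ell/16}\leq e^{-\ell}$. By \lemref{lem:osc} and
Markov's inequality, the second fails with probability at most
$\sum_ke^{4d-2^{k+1}\ell}\leq2e^{-\ell}$. Since
$d\sum_kw(r_k)\leq Cd\log(m+2)\leq C\ell$, the same lemma shows that the third,
with a suitable constant, fails with probability at most $e^{-\ell}$. As
$4\sum_me^{-\ell_m}\leq\delta$, all three events hold for every $m$ with
probability at least $1-\delta$. We assume from now on that they do.

Let $R(u)$ be the diameter of $\{N(v):|v-m|\leq2u\}$. We claim that
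\begin{equation}\label{eq:R}
R(u)\leq\frac{Cu}{\sqrt K}\ \text{ for }u\geq h,\qquad\text{and}\qquad
\int_h^\infty w(u)\frac{R(u)^2}{u^2}\,du\leq C\ell .
\end{equation}
Indeed, $\xi_k\leq128r_k/K<r_k$, so the truncation in the definition of $\xi$ is
inactive and $\omega(Q_k^\pm)\leq\sqrt{r_k\xi_k}$. If $r_q\leq u<r_{q+1}$, then
the intervals $Q_k^\pm$ with $k\leq q+2$ cover $[m-2u,m+2u]$, and so
\[
R(u)\leq4\sum_{k\leq q+2}\sqrt{r_k\xi_k}.
\]
The first claim follows from $\xi_k\leq128r_k/K$. By Cauchy--Schwarz, we also
have $R(u)^2\leq Cr_q\sum_{k\leq q+2}2^{(k-q)/2}\xi_k$. Since
$w(r_q)\leq4w(r_k)$ for $k\leq q+2$, the integral in \eqref{eq:R} is at most
\[
C\sum_{q\geq0}\sum_{k\leq q+2}2^{(k-q)/2}w(r_k)\xi_k
\leq C\sum_kw(r_k)\xi_k\leq C\ell .
\]

\medskip\noindent\emph{Backward induction.}
We show that for every $j\geq0$,
\begin{equation}\label{eq:claim}
|H_j(v)-M_{J_m}|\leq7\sqrt K\,\ell_m
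\qquad\text{whenever }v\geq0,\ m=\lfloor v\rfloor\text{ and }j\leq J_m .
\end{equation}
Fix such $j,v,m$, and use the notation $\ell,h,w,R$ for this $m$. By
\eqref{eq:hybrid},
\begin{equation}\label{eq:tele}
H_j(v)-M_{J_m}=W_{J_m}(v-V_{J_m})+\sum_{i=j+1}^{J_m}D_i(v-V_i).
\end{equation}
By \eqref{eq:J} we have $0\leq v-V_{J_m}\leq2h$, so the first term has norm at
most $6\sqrt K\ell$. The sum vanishes if $j\geq n$ or $j=J_m$. We may therefore
argue by backward induction on $j$, assuming that $j<J_m$ and that
\eqref{eq:claim} is known for all larger indices and all times. In particular,
$m\geq h$ by \eqref{eq:J}.

Let $j<i\leq J_m$ and $u\geq v-V_i$, so that $u\geq h$ by \eqref{eq:J}. Put
$v'=V_i+u$ and $m'=\lfloor v'\rfloor$. Then $m\leq m'\leq m+u$. Hence
$i\leq J_{m'}$, and
\[
\ell_{m'}\leq\ell+8d\log(1+u/h)\leq C\ell\,(u/h)^{1/4}.
\]
Write
\[
Z_i+W_i(u)=\big(H_i(v')-M_{J_{m'}}\big)+\big(M_{J_{m'}}-M_{i-1}\big).
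\]
The induction hypothesis applies to the first bracket. The second has norm at
most $R(u)$, because $m-u-1\leq V_{i-1}\leq V_{J_{m'}}\leq m+u$. Using
$\sqrt K\ell=\sqrt{h\ell}=h/\sqrt K$ and \eqref{eq:R}, we obtain
\[
|Z_i+W_i(u)|\leq C\sqrt{h\ell}\,(u/h)^{1/4}+R(u)\leq\frac{Cu}{\sqrt K}.
\]
For $K$ large enough this is at most $u/2$, and then \lemref{lem:taylor} gives
\[
\left|\Delta_i\big(u,Z_i+W_i(u)\big)\right|\leq C\sigma_i^2g(u),
\qquad\text{where}\quad
g(u)=\frac du+\frac{\ell\sqrt h}{u^{3/2}}+\frac{R(u)^2}{u^2}.
\]
For a given $u\geq h$, the sum of $\sigma_i^2$ over the indices $i\leq J_m$ with
$v-V_i\leq u$ is at most $\min\{u+1,m\}\leq2u\,w(u)$. Therefore, by \eqref{eq:D}
and \eqref{eq:R},
\[
\sum_{i=j+1}^{J_m}|D_i(v-V_i)|\leq C\int_h^\infty w(u)g(u)\,du
\leq C\big(d\log(m+2)+\ell+\ell\big)\leq C\ell .
\]
The last constant depends on neither $K$ nor $j$. We fix $K$ so large that, in
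addition, $\sqrt K$ exceeds it. Then \eqref{eq:tele} gives \eqref{eq:claim},
which completes the induction.

Now let $t\leq n$ and $m=\lfloor V_t\rfloor$. \eqref{eq:claim} with $j=0$ bounds
$|B(V_t)-M_{J_m}|$ by $7\sqrt K\ell_m$, and by \eqref{eq:R},
\[
|M_t-M_{J_m}|=|N(V_t)-N(m-h_m)|\leq R(h_m)\leq C\sqrt K\,\ell_m .
\]
This proves \eqref{eq:main} for $t\leq n$, with a Brownian motion $B=B^{(n)}$
that does not depend on $\delta$.

\medskip\noindent\emph{Letting $n\to\infty$.}
Return to the original sequence, and consider the joint laws of
$((Z_t,\sigma_t)_{t\geq1},B^{(n)})$. Give sequences the product topology, and
paths the topology of locally uniform convergence. The two marginals do not
depend on $n$, so these laws are tight, and a subsequence converges weakly to a
law with the same marginals. For fixed $T$ and $\delta$, the set on which the
inequality in \eqref{eq:main} holds for all $t\leq T$ is closed, and has
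probability at least $1-\delta$ when $n\geq T$. The same is then true under the
limit law, and we may let $T\to\infty$. Drawing $B$ from its conditional
distribution given $(Z_t,\sigma_t)_{t\geq1}$ under this law finishes the proof.
\end{proof}

\subsection*{Proof of \thmref{thm:tails}}

In both cases we truncate at a level $L\geq1$. Suppose that
$\E[|Z_t|^2\mathbf{1}_{|Z_t|>L}|\F_{t-1}]\leq\eta$ for all $t$, and let
\[
Z_t'=Z_t\mathbf{1}_{|Z_t|\leq L}-\E[Z_t\mathbf{1}_{|Z_t|\leq L}|\F_{t-1}].
\]
Since $Z_t$ has conditional mean $0$, the subtracted mean has norm at most
$\min\{\eta/L,\sqrt\eta\}$. Moreover, $\E[|Z_t-Z_t'|^2|\F_{t-1}]\leq\eta$, and
the matrix $S_t=\E[Z_tZ_t^\top-Z_t'Z_t'^\top|\F_{t-1}]$ is positive semidefinite
with trace at most $2\eta$. To apply \thmref{thm:main} to a finite sequence, we
extend it by zeros.

\begin{proof}[Proof of part 1]
Here $A$ denotes constants that depend only on $p,\kappa,d$. Take
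$L=(T/\delta)^{1/p}$ and $\eta=\kappa L^{2-p}$. Let $G_1,\ldots,G_T$ be fresh
independent standard Gaussian vectors, add $G_t$ to the filtration at time $t$,
and set $\hat Z_t=Z_t'+S_t^{1/2}G_t$. These are martingale differences with
conditional covariance $I$, and
$\sum_t\E|Z_t-\hat Z_t|^2\leq3\eta T=3\kappa\delta L^2$. By Doob's maximal
inequality, the partial sums of the two sequences stay within $AL$ of each other
with probability at least $1-\delta/2$.

Let $U=|Z_t|\mathbf{1}_{|Z_t|\leq L}$ and $1/\beta_0=(p-2)\log(eL)/L$. The
function $\log(ey)/y$ decreases on $[1,\infty)$, so $1/\beta_0\leq p-2$ and
$e^{U/\beta_0}\leq(e\max\{U,1\})^{p-2}$. Since $|\hat Z_t|\leq U+\sqrt d+|G_t|$,
the moment assumption shows that $\hat Z_t$ satisfies \eqref{eq:suff}. By
\thmref{thm:main}, with probability at least $1-\delta/2$, its partial sums stay
within
\[
\frac{AL}{\log(eL)}\log(eT/\delta)\leq ApL
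\]
of a Brownian motion up to time $T$. Adding the two errors proves the bound.
\end{proof}

\begin{proof}[Proof of part 2]
By scaling, assume that $c=1$. Let $\lambda=\log(2bT/\delta)$ and
$L=3\sqrt\lambda$. Integrating \eqref{eq:subg} shows that $V_T\leq2bT$, and that
we may take $\eta=2b(L^2+1)e^{-L^2}\leq\delta/(4T)$. Let $M_t'$ and $V_t'$ be
the partial sums and the cumulative conditional variances of the $Z_t'$. Then
$0\leq V_t-V_t'\leq1$. With probability at least $1-\delta/4$ no $|Z_t|$ exceeds
$L$, in which case $|M_t-M_t'|\leq1$ for all $t\leq T$.

Since $|Z_t'|\leq2L$, \thmref{thm:main} applies with $\beta=3L$. It gives
$\max_{t\leq T}|M_t'-B(V_t')|\leq C\lambda^{3/2}$ with probability at least
$1-\delta/4$. Finally, by a union bound, with probability at least $1-\delta/2$
the path $B$ oscillates by at most $C\sqrt\lambda$ on each interval $[k,k+2]$
with integer $0\leq k\leq2bT$. This bounds $|B(V_t)-B(V_t')|$, and the three
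estimates together give the result.
\end{proof}

\subsection*{Proof of \thmref{thm:dim}}

\lemref{lem:taylor} treats the worst direction of $x$. Using the randomness of
this direction saves a factor of $\sqrt d$. We write
$\|X\|_p=(\E|X|^p)^{1/p}$.

\begin{lemma}\label{lem:dim}
Let $Z\sim\mu$ have mean $0$ and covariance $I$, with $|Z|\leq\beta$. Let $G$ be
an independent standard Gaussian vector. Then for $p\geq2$ and $u\geq p\beta^2$,
\[
\left\|\Delta(u,Z+\sqrt u\,G)\right\|_p\leq\frac{Cp\beta\sqrt d}{u}.
\]
\end{lemma}
\begin{proof}
Note that $d\leq\beta^2$. We use \eqref{eq:rho} with the random vector
$\theta=(Z+\sqrt uG)/u$, which satisfies
$\|\theta\|_{2p}\leq\beta/u+C\sqrt{pd/u}\leq C$. Let
$r=(\int\rho^2d\mu)^{1/2}$. Since $\mu$ has covariance $I$, Cauchy--Schwarz in
each direction gives $|\int z\rho\,d\mu|\leq r$. Hence
$|\Delta|\leq2r(1+|\theta|)+|\theta|/u$, and by H\"older's inequality it
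suffices to show that $\|r\|_{2p}\leq Cp\beta\sqrt d/u$.

Fix $z$ with $0<|z|\leq\beta$, and put $\gamma=|z|/\sqrt u\leq p^{-1/2}$. The
exponent $\ip{\theta}{z}-|z|^2/(2u)$ has absolute value at most
$\gamma(|g|+2)$, where $g=\ip{G}{z}/|z|$ is standard Gaussian. Consequently,
\[
|\rho(z)|\leq\frac{\gamma^2}{2}\left((|g|+2)^2e^{\gamma(|g|+2)}+1\right).
\]
We have $\|(|g|+2)^2\|_{4p}\leq Cp$ and $\|e^{\gamma(|g|+2)}\|_{4p}\leq C$, so
$\|\rho(z)\|_{2p}\leq Cp\gamma^2\leq Cp\beta|z|/u$. By Minkowski's inequality,
\[
\|r\|_{2p}\leq\left(\int\|\rho(z)\|_{2p}^2\,d\mu(z)\right)^{1/2}
\leq\frac{Cp\beta\sqrt d}{u}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \thmref{thm:dim}]
Apply \lemref{lem:coupling} with $n=T$, and let $B=W_0$. Put
$p=\max\{2,\log(T/\delta)\}$ and $h=\lceil p\beta^2\rceil\leq2p\beta^2$. Fix
$t\leq T$ and let $j=\max\{t-h,0\}$. By \eqref{eq:hybrid},
\[
B(t)-M_t=W_j(t-j)-(M_t-M_j)+\sum_{i=1}^jD_i(t-i).
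\]
The first term satisfies $\|W_j(t-j)\|_p\leq C\sqrt{phd}\leq Cp\beta\sqrt d$. If
$S$ is a coordinate of $M_t-M_j$, then the inequality $e^y\leq1+y+y^2$ for
$|y|\leq1$ gives $\E[e^{|S|/\beta}]\leq2e^{h/\beta^2}\leq2e^{2p}$. Hence
$\|S\|_p\leq Cp\beta$, and $\|M_t-M_j\|_p\leq Cp\beta\sqrt d$ by Minkowski's
inequality. In the sum we have $t-i\geq h$, so \eqref{eq:D} and
\lemref{lem:dim}, applied conditionally on $\F_{i-1}$, give
\[
\|D_i(t-i)\|_p\leq\int_{t-i}^\infty\frac{Cp\beta\sqrt d}{u^2}\,du
=\frac{Cp\beta\sqrt d}{t-i}.
\]
Altogether, $\|B(t)-M_t\|_p\leq Cp\beta\sqrt d\log(2T)$. By Markov's inequality,
$|B(t)-M_t|$ exceeds $e$ times this bound with probability at most
$e^{-p}\leq\delta/T$. A union bound over $t$ completes the proof.
\end{proof}

\subsection*{Acknowledgements}

The proofs borrow several ideas. Replacing one summand at a time is Lindeberg's
method, and a harmonic sum of replacement errors appears in Bolthausen's
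Berry--Esseen theorem for martingales \cite{Bolthausen}. In \lemref{lem:step},
$\Gamma$ is the innovation process of filtering theory, and $Y$ generates
Eldan's stochastic localization \cite{Eldan}, which Eldan, Mikulincer and Zhai
\cite{EMZ} used to couple a sum of independent vectors with a Gaussian. Summing
quadratic errors over dyadic scales, and using tail bounds alone below the
logarithmic scale, goes back to \cite{KMT}.

\end{document}
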